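\documentclass[pra,superscriptaddress,floatfix,11pt,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsfonts,setspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\noindent{\bf Proof:}}}{$\hfill\Box$\medskip}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\singlespacing

\title{Data Processing for a Smooth Divergence Characterizes Density Matrices among Irreducible State Spaces of Rank at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beigi's proof of the data processing inequality for sandwiched R\'enyi divergence interpolates between two norms that exist on every convex state space. We prove a converse. Consider a finite dimensional irreducible state space with three perfectly distinguishable states, on which all effects are allowed. Suppose that some divergence with a non-degenerate second order expansion, or just some Riemannian metric, does not increase under two-outcome measure-and-prepare channels. Then the state space is a set of real, complex or quaternionic density matrices, or of $3\times3$ octonionic ones. No entropy, spectral theorem, self-duality or symmetry is assumed, and the statement fails without the third distinguishable state. We deduce that an arbitrary finite dimensional state space is that of a complex $C^*$-algebra if and only if some locally tomographic composite of two copies of it carries such a metric.
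\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Divergences on a convex state space}\label{sec:intro}

For density matrices $\rho,\sigma$ with $\sigma$ invertible, the sandwiched R\'enyi divergence \cite{WWY,MDSFT} is
\begin{align}\label{eq:sand}
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha .
\end{align}
Its data processing inequality was proved by Beigi \cite{Beigi} for $\alpha>1$ and by Frank and Lieb \cite{FL} for $\alpha\geq1/2$. Beigi interpolates between the trace norm and the norm whose unit ball is $\{x:-\sigma\leq x\leq\sigma\}$. Both depend only on the convex geometry of the set of states, and accordingly his argument covers all positive trace preserving maps \cite{MHR}. This suggests asking which other convex sets have a R\'enyi divergence with the same properties.

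A \emph{state space} is a finite dimensional compact convex set $\Omega$ with more than one point. We write $\Omega=\{x\in K:u(x)=1\}$, where $K$ is a closed convex cone spanning a real vector space $V$, and $u$ is interior to the dual cone $K^*$. Extreme points of $\Omega$ are \emph{pure} states. Every $f\in V^*$ with $0\leq f\leq u$ is an \emph{effect}. States $a_1,\dots,a_n$ are \emph{distinguishable} if there are effects with $\sum_if_i=u$ and $f_i(a_j)=\delta_{ij}$, and the largest such $n$ is the \emph{rank} of $\Omega$. We call $\Omega$ and $K$ \emph{irreducible} if $K$ is not a direct sum of two non-zero cones, that is, if there is no superselection rule. Every $K$ is a direct sum of irreducible cones. A \emph{channel} is a linear map of $V$ sending $\Omega$ into itself. It is \emph{binary} if it is a two-outcome measurement followed by a preparation:
\[
\Phi(x)=f(x)\,a+(u-f)(x)\,b,\qquad a,b\in\Omega,\quad 0\leq f\leq u.
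\]

Among the properties of \eqref{eq:sand}, we retain only two for a function $D:\Omega\times\Int\Omega\to\R$.
\begin{enumerate}
\item[(a)] \textbf{Smoothness}: for each $\sigma\in\Int\Omega$ there is a positive definite quadratic form $g_\sigma$ on $\ker u$ with $D(\sigma+v\|\sigma)=g_\sigma(v)+o(|v|^2)$.
\item[(b)] \textbf{Data processing}: $D(\Phi\rho\|\Phi\sigma)\leq D(\rho\|\sigma)$ for every channel $\Phi$ with $\Phi\sigma\in\Int\Omega$.
\end{enumerate}
Each can be arranged separately on any state space. For instance, the trace distance satisfies (b). Together they yield the following property.
\begin{enumerate}
\item[(c)] \textbf{Monotone metric}: there are positive definite quadratic forms $g_\sigma$ on $\ker u$, $\sigma\in\Int\Omega$, with $g_{\Phi\sigma}(\Phi v)\leq g_\sigma(v)$ for every \emph{binary} channel $\Phi$ with $\Phi\sigma\in\Int\Omega$.
\end{enumerate}
No regularity in $\sigma$ is required in (c). Chentsov \cite{Chentsov} and Petz \cite{Petz} classified monotone metrics on classical and on quantum states. In this paper the state space is the unknown.

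We show that an irreducible state space of rank at least three satisfying (c) is a set of density matrices over $\R$, $\mathbb C$ or $\mathbb H$, or of $3\times3$ density matrices over $\mathbb O$ (see Theorem~\ref{thm:main}). So within this class, a single divergence with (a) and (b) exists only if the whole sandwiched family does. In rank two there are counterexamples. The hypotheses on rank and irreducibility can, however, be exchanged for either of the following.
\begin{enumerate}
\item[(d)] \textbf{R\'enyi normalization}: $D$ is the classical $\alpha$-R\'enyi divergence on mixtures of two distinguishable states, and there is $\omega\in\Int\Omega$ such that $D(\cdot\|\omega)$ is constant on pure states.
\item[(e)] \textbf{Composition}: some locally tomographic composite of two copies of $\Omega$ satisfies (c).
\end{enumerate}
The second half of (d) expresses that the R\'enyi entropy $-D_\alpha(\rho\|I)$ vanishes on pure states. Properties (a), (b) and (d) force the state space of a Euclidean Jordan algebra (see Corollary~\ref{cor:renyi}). Property (e) alone characterizes complex quantum theory with superselection rules (see Theorem~\ref{thm:complex}).

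The proof starts from the case $p=2$ of the norms in \cite{Beigi}. Section~\ref{sec:hilbert} shows that in rank at least three, (c) places a Hilbert norm between the two endpoint norms. From this we construct support projections in Section~\ref{sec:support} and prove a covering law for them in Section~\ref{sec:covering}. The projections then form a projective geometry, which is identified in Section~\ref{sec:main}. Section~\ref{sec:complex} treats composites.

\emph{Note on earlier work:} The closest work is that of Harremo\"es, who proposed deriving quantum theory from a monotone Bregman divergence and studied rank two \cite{Hspin}. He notes in \cite{Hthermo} that representation theorems in higher rank were not available. Our divergences need not be of Bregman type, and \eqref{eq:sand} is not. Jordan state spaces have also been characterized by filters and symmetric transition probabilities \cite{AS,Araki}, by spectrality and strong symmetry \cite{BMU,BH}, by homogeneity and pure transitivity \cite{BUW}, and by Bayesian retrodiction \cite{Retro}. See \cite{Nakahira} for another recent reconstruction of quantum theory. None of these hypotheses is assumed here. Our final step, from balls to a Jordan product, follows Alfsen and Shultz \cite{AS}.

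%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hilbert norms between $L_1$ and $L_\infty$}\label{sec:hilbert}

Let $E$ be the set of effects. For $f\in K^*$ put $\|f\|=\max_\Omega f$, and let $E_1=\{f\in E:\|f\|=1\}$. An effect $f$ \emph{separates} $y\in K$ from $y'\in K$ if $f(y)=u(y)$ and $f(y')=0$. In this case we write $y\perp y'$. For $\sigma\in K$ define
\[
\lambda(\sigma)=\min_{f\in E_1}f(\sigma),
\]
which for matrices is the least eigenvalue. It is positive exactly on $\Int K$, and $\lambda(\sigma)c\leq\sigma$ for every state $c$. If $f$ attains the minimum and $c$ is a state with $f(c)=1$, then
\begin{align}\label{eq:min}
f\ \text{ separates }\ \lambda(\sigma)c\ \text{ from }\ \sigma-\lambda(\sigma)c .
\end{align}
Here $c$ may be chosen pure. In particular every interior state is a mixture of two distinguishable states (compare \cite[Theorem 1]{Hspin}).

For $\sigma\in\Int\Omega$ the two endpoint norms on $V$ are
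\[
\|x\|_1=\max_{f\in E}\,(2f-u)(x),\qquad \|x\|_{\infty,\sigma}=\min\{r:-r\sigma\leq x\leq r\sigma\}.
\]
We say that $\Omega$ has \emph{property} (H) if for every $\sigma\in\Int\Omega$ there is a Hilbert norm on $V$ with
\begin{align}\label{eq:sandwich}
\|x\|_1\leq|x|\leq\|x\|_{\infty,\sigma}.
\end{align}
For matrices one may take $|x|=\|\sigma^{-1/4}x\sigma^{-1/4}\|_2$.

Identify $V$ with $V^*$ by this norm. From $|u|,|\sigma|\leq1$ and $u(\sigma)=1$ we get $u=\sigma$. Expanding $|2f-u|^2\leq1$ and $|2y-\sigma|^2\leq1$ then shows that \eqref{eq:sandwich} is equivalent to
\begin{align}\label{eq:H}
|f|^2\leq f(\sigma)\quad(f\in E),\qquad\qquad |y|^2\leq u(y)\quad(0\leq y\leq\sigma).
\end{align}
By rescaling, a norm satisfying \eqref{eq:H} exists for each $\sigma\in\Int K$. We call it a \emph{norm at $\sigma$}. For $f\in E$ and $0\leq y\leq\sigma$ it satisfies
\begin{align}\label{eq:defect}
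|f-y|^2\leq f(\sigma)-2f(y)+u(y).
\end{align}
Thus \emph{if $f$ separates $y$ from $\sigma-y$, then a norm at $\sigma$ identifies $f$ with $y$}. In particular such an $f$ is unique. Property (H) passes to a direct summand of $K$, by restricting the norm to the functionals that vanish on the other summands.

The computation on a triangle in the next proof is a form of Chentsov's uniqueness theorem.

\begin{lemma}\label{lem:H}
Suppose that $\Omega$ satisfies \emph{(c)}. Then \emph{(H)} holds if the rank is at least three. It also holds if $g$ is a multiple of the classical Fisher metric on some segment that joins two distinguishable states and meets $\Int\Omega$.
\end{lemma}

\begin{proof}
Fix states $a\perp b$, separated by $e$, whose open segment lies in $\Int\Omega$. Put $h(t)=g_{ta+(1-t)b}(a-b)$. The channels $f(\cdot)a+(u-f)(\cdot)b$ and $e(\cdot)a'+(u-e)(\cdot)b'$ give
\begin{align}\label{eq:squeeze}
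g_\sigma(v)\geq h(f(\sigma))f(v)^2,\qquad\qquad g_{ta'+(1-t)b'}(a'-b')\leq h(t),
\end{align}
for effects $f\neq0,u$, and for states $a',b'$ and $0<t<1$ with an interior mixture. Taking $f=re+r'u$ yields $h(t)\geq r^2h(t')$ with $r=\min\{t'/t,(1-t')/(1-t)\}$. So $h$ is continuous.

Let $a_1,a_2,a_3$ be distinguishable, let $p$ be a strictly positive probability vector, and let $\tau\in\Int\Omega$. On the plane $v_1+v_2+v_3=0$ consider the form $g_\sigma(\sum_iv_ia_i)$ at $\sigma=(1-\epsilon)\sum_ip_ia_i+\epsilon\tau$. Let $d_i=(\delta_i-p)/(1-p_i)$, where $\delta_i$ is the $i$-th unit vector. By \eqref{eq:squeeze} these forms stay bounded as $\epsilon\to0$, and a limit point $\gamma$ satisfies $\gamma(v)\geq h(p_i)v_i^2$ and $\gamma(d_i)\leq h(p_i)$. The positive semi-definite form $\gamma(v)-h(p_i)v_i^2$ therefore vanishes at $d_i$, which gives $\gamma(d_i,v)=h(p_i)v_i$. Since $\sum_ip_i(1-p_i)d_i=0$, the three numbers $p_i(1-p_i)h(p_i)$ are equal. As $p$ is arbitrary, $t(1-t)h(t)$ is constant.

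Under either hypothesis we may thus assume $h(t)=1/(t(1-t))$. Define $|v+r\sigma|^2=g_\sigma(v)+r^2$ for $v\in\ker u$. The first half of \eqref{eq:squeeze} gives $|f|^2\leq f(\sigma)(1-f(\sigma))+f(\sigma)^2=f(\sigma)$. If $y=ta'$ and $\sigma-y=(1-t)b'$, then $y=t\sigma+t(1-t)(a'-b')$, and the second half gives $|y|^2\leq t$. This is \eqref{eq:H}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Support projections}\label{sec:support}

In this section and the next we assume (H).

\begin{theorem}\label{thm:support}\emph{(Supports)}
For every $a\in K$ the set $E_a=\{f\in E:f(a)=0\}$ has a greatest element $e$. Moreover, for each $y\in K$ there is $y'\in K$ with $e(y')=u(y')$ such that $f(y')=f(y)$ for all $f\in E_a$.
\end{theorem}

\begin{proof}
Let $C=\{f\in K^*:f(a)=0\}$, which we may assume non-zero, and let $W=\Span C$. Let $T\subset W^*$ be the dual cone of $C$, and write $\bar x\in W^*$ for the image of $x\in V$. For $x\in W^*$ put
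\[
n(x)=\max_{f\in E_a}f(x),
\]
and let $\partial n(x)$ be the set of maximizers. We shall prove that $n$ is linear on $T$.

\step{Step 1: norms on $W$.} Call a Hilbert norm on $W$ \emph{admissible at} $b\in\Int T$ if $|f|^2\leq f(b)$ for $f\in E_a$, and $f(y)^2\leq u(y)|f|^2$ for all $f\in W$ and all $y\in K$ with $b-\bar y\in T$. By scaling $y$, it suffices to check the second condition when $b-\bar y\in\Int T$. The first condition bounds the quadratic form, and the second makes it definite. Hence norms admissible at $b_k\to b$ have a subsequence converging to a norm admissible at $b$.

If $\bar x\in\Int T$, then $ra+x\in\Int K$ for large $r$, by compactness of $E_1$. So an admissible norm at $b=\bar x$ is obtained by restricting a norm at $ra+x$ to $W$ and taking a limit point as $r\to\infty$. As in \eqref{eq:defect}, every admissible norm satisfies
\begin{align}\label{eq:defectT}
|f-\bar y|^2\leq f(b)-2f(y)+u(y)\qquad(f\in E_a,\ y\in K,\ b-\bar y\in T).
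\end{align}

The constraint $f\leq u$ on $f\in C$ is strictly feasible. By Lagrange duality, for each $x\in W^*$ there is $y\in K$ with $z=\bar y-x\in T$ and $u(y)=n(x)$. Every $f\in\partial n(x)$ then has $f(z)=0$ and $f(y)=u(y)$. So $x+z$ belongs to the closed set
\[
Z=\{\bar y:\ y\in K,\ n(\bar y)=u(y)\}.
\]
In particular $Z$ meets $\Int T$. If $b\in Z\cap\Int T$ and $f\in\partial n(b)$, then \eqref{eq:defectT} identifies $f$ with $b$. Thus $\partial n(b)$ is a single effect $e_b$.

\step{Step 2: for $b\in Z\cap\Int T$, the effect $e=e_b$ is strictly positive on $T\setminus\{0\}$.} Let $T_0=\{w\in T:e(w)=0\}$. For $w\in T_0$ let $\nu(w)$ be the infimum of $|w|^2$ over the norms admissible at $b$. For $\epsilon>0$ put $\Delta=n(b+\epsilon w)-n(b)$ and take $e'\in\partial n(b+\epsilon w)$. In any norm admissible at $b$, \eqref{eq:defectT} gives $|e'-e|^2\leq n(b)-e'(b)$. Hence
\[
\Delta=\epsilon\,(e'-e)(w)-\big(n(b)-e'(b)\big)\leq\epsilon|e'-e||w|-|e'-e|^2\leq\tfrac14\epsilon^2|w|^2 ,
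\]
so $\Delta\leq\epsilon^2\nu(w)/4$. By Step 1 there is $z\in T$ with $b'=b+\epsilon w+z\in Z$ and $n(b')=n(b)+\Delta$. In a norm admissible at $b'$, two applications of \eqref{eq:defectT} give
\[
|e-b'|^2\leq\Delta-e(z),\qquad\qquad|e-b|^2\leq e(z).
\]
Therefore $0\leq e(z)\leq\Delta$, and in this norm $|\epsilon w+z|^2\leq2\Delta\leq\epsilon^2\nu(w)/2$.

For $f\in E_a$ it follows that $f(\epsilon w+z)^2\leq2\Delta\,n(b')$, so $z=O(\epsilon)$. Along a sequence $\epsilon\to0$, the vectors $z/\epsilon$ converge to some $z_0\in T_0$, and the norms converge to one admissible at $b$. We conclude that $\nu(w+z_0)\leq\nu(w)/2$. By iteration, $\nu$ takes arbitrarily small values on $w+T_0$. But on this set $\nu\geq f(w)^2/f(b)$ for every non-zero $f\in E_a$. Hence $w=0$.

If $x$ is close to $b$, then the elements of $\partial n(x)$ are close to $e_b$, so they too are strictly positive on $T\setminus\{0\}$. The vector $z$ of Step 1 is then zero, and $x\in Z$. Thus $Z\cap\Int T$ is non-empty, open and closed in $\Int T$. It follows that $Z=T$.

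\step{Step 3: if $w\in T$, $y\in\Omega$ and $f\in E_a$ satisfy $f(w)=0$ and $f(y)=1$, then some $e'\in\partial n(w)$ has $e'(y)=1$.} Fix $b_0\in\Int T$ and let $b=w+t\bar y+t^3b_0$ with $t>0$. By \eqref{eq:defectT}, $|f-t\bar y|^2\leq t^3f(b_0)$ in a norm admissible at $b$. Taking the inner product with $e_b=b$ gives
\[
f(b)-t\,e_b(y)\leq\sqrt{t^3f(b_0)\,n(b)} .
\]
Since $f(b)\geq t$, we have $e_b(y)\to1$ as $t\to0$. Any limit point of $e_b$ serves as $e'$.

\step{Step 4: linearity.} Let $e=e_{b_0}$. As a unique maximizer, it is an extreme point of $E_a$. By Step 2 the ratio $n/e$ attains a maximum $M\geq1$ at some $w\in T\setminus\{0\}$. Suppose $M>1$. For $e'\in\partial n(w)$, the functional $\phi=Me-e'$ is non-negative on $T$, so it lies in $C$. Also $\phi(w)=0$ and $\phi(b_0)>0$.

By the minimax theorem, choose $e'\in\partial n(w)$ and $y\in\Omega$ such that $y$ maximizes $\phi$ on $\Omega$ and $e'$ maximizes $e'(y)$ on $\partial n(w)$. Step 3, applied to $f=\phi/\|\phi\|$, shows that $e'(y)=1$. Hence $\|\phi\|=Me(y)-1\leq M-1$, and
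\[
e=\frac1M\,e'+\Big(1-\frac1M\Big)\frac{\phi}{M-1}
\]
is a convex combination in $E_a$. So $e=e'$, contradicting $e'(w)=Me(w)$.

Thus $n=e$ on $T$, which means that $e$ is the greatest element of $E_a$. The second assertion follows from $Z=T$.
\end{proof}

Define the \emph{support} of $a$ by $S(a)=u-e$. It is the least effect $f$ with $f(a)=u(a)$. Effects of this form are called \emph{projections}, and minimal non-zero projections are \emph{atoms}. Projections are \emph{orthogonal} if their sum is at most $u$. Every non-zero projection lies in $E_1$. We have $S(a)=u$ exactly when $a\in\Int K$, and $a\perp b$ exactly when $S(a)+S(b)\leq u$. For $f\in K^*$ and $c\in\Omega$,
\begin{align}\label{eq:order}
f(a)=0\ \Rightarrow\ f\leq\|f\|\,(u-S(a)),\qquad\qquad f(c)=\|f\|\ \Rightarrow\ f\geq\|f\|\,S(c).
\end{align}
To a projection $p$ we attach the face $F_p=\{y\in K:p(y)=u(y)\}=\{y\in K:S(y)\leq p\}$, the cone $C_p=\{f\in K^*:f\leq rp\text{ for some }r\}$, and the space $W_p=\Span C_p$.

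\begin{corollary}\label{cor:proj}
\begin{enumerate}
\item[(i)] If $p$ is a projection then so is $u-p$. If $a\perp b$ then $S(a+b)=S(a)+S(b)$.
\item[(ii)] The projections form a lattice of finite length, with $S(a)\vee S(b)=S(a+b)$. If $q\leq p$ are projections then so is $p-q$. Every projection is a sum of atoms.
\item[(iii)] Every $f\in C_p$ is a non-negative combination of orthogonal atoms below $p$. An element of $W_p$ that vanishes on $F_p$ is zero.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $p=S(a)$, and take $b$ in the relative interior of the face $\{y\in K:p(y)=0\}$. Suppose that $f\in E_1$ vanishes at $a+b$. Then $f$ vanishes on this face. Since $f\leq u-p$, it also attains the value $1$ there, which is absurd. So $a+b\in\Int K$. Both $u-p$ and $S(b)$ separate $b$ from $a$, so they are equal.

Next let $a\perp b$, and take $c$ with $S(c)=u-S(a+b)$. Then $\sigma=a+b+c$ is interior. A norm at $\sigma$ identifies $S(a)$, $S(b)$ and $S(a+b)$ with $a$, $b$ and $a+b$, respectively.

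(ii) The formula for joins follows from the definition, and $p\mapsto u-p$ provides meets. By (i), $p-q=u-(q+(u-p))$ is a projection. For fixed $\tau\in\Int K$, each strict step in a chain raises $p(\tau)$ by at least $\lambda(\tau)$. This bounds the length, and sums of atoms are obtained by repeated subtraction.

(iii) By (i) and \eqref{eq:order}, $f\leq\|f\|p$. So a non-zero $f$ attains its maximum at a state $c\in F_p$. For an atom $q\leq S(c)$ we have $0\leq f-\|f\|q\leq\|f\|(p-q)$, and induction applies. If $f\in W_p$ vanishes on $F_p$ and $p\neq0$, then $rp\pm f\in C_p$ for large $r$. Their maxima are attained on $F_p$ and equal $r$. Thus $rp\pm f\leq rp$, and $f=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The covering law}\label{sec:covering}

By Lagrange duality every $x\in V$ can be written as $x=x_+-x_-$ with $x_\pm\in K$ and $x_+\perp x_-$. The effects maximizing $f(x)$, which we call the \emph{maximizers} of $x$, are those separating $x_+$ from $x_-$. They form the order interval
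\[
p_+(x)\leq f\leq u-p_-(x),\qquad\qquad p_\pm(x)=S(x_\pm).
\]
So $p_\pm(x)$ do not depend on the decomposition. If $x_k\to x$, then decompositions of the $x_k$ are bounded, and their limit points are decompositions of $x$.

Call $x$ \emph{regular} if it has a single maximizer, or equivalently if $x_++x_-\in\Int K$. The gap $u-p_+(x)-p_-(x)$ is a projection, so its norm is $0$ or $1$. Therefore the regular vectors form an open set, on which $p_+$ is continuous. Call a projection \emph{small} if it is zero or an atom, and call $x$ small if $p_+(x)$ is. For a matrix this means that at most one eigenvalue is positive.

\begin{lemma}\label{lem:local}
Smallness is locally constant on the set of regular vectors.
\end{lemma}

\begin{proof}
Let $x_k\to x$, all regular, and put $e_k=p_+(x_k)$ and $e=p_+(x)$. If no $e_k$ is small, then each is a sum of two elements of $E_1$, and so is $e$. By Corollary~\ref{cor:proj}(iii), $e$ is not small.

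It remains to exclude the case where all $e_k$ are atoms but $e$ is not. Put $a_k=(x_k)_-$, and let $b_k$ be the state proportional to $(x_k)_+$. We pass to subsequences freely, so that $a_k\to a$ and $b_k\to b$. Then $S(b)=e$, $S(a)=u-e$ and $a+b\in\Int K$. Take a non-zero projection $q<e$. It has $q(a)=0$ and $q(b)<1$. Fix $\theta<1$ with
\[
\theta>q(b),\qquad\qquad1-\theta<\lambda(a+b).
\]

For fixed $\epsilon>0$, testing with $q$ shows that $\lambda(a_k+\epsilon b_k)<\theta\epsilon$ for large $k$. For fixed $k$, we have $\lambda(a_k+\epsilon b_k)/\epsilon\to1$ as $\epsilon\to0$, because $e_k$ is the only element of $E_1$ vanishing at $a_k$. So there are $\epsilon_k\to0$ such that $\sigma_k=a_k+\epsilon_kb_k$ has $\lambda(\sigma_k)=\theta\epsilon_k$.

Choose $f_k$ and $c_k$ for $\sigma_k$ as in \eqref{eq:min}, with limits $f$ and $c$. A norm at $\sigma_k$ identifies $f_k$ with $\theta\epsilon_kc_k$ and $e_k$ with $\epsilon_kb_k$. Computing their inner product in two ways gives $f_k(b_k)=\theta e_k(c_k)$. Since $f(a)=0$ we have $f\leq e$, so $e(c)=1$. Together with $f_k(\sigma_k)=\theta\epsilon_k$, this shows that
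\begin{align}\label{eq:limits}
e_k(c_k)\to1,\qquad f_k(b_k)\to\theta,\qquad f_k(a_k)=o(\epsilon_k).
\end{align}

Now let $\sigma'_k=a_k+\epsilon_kc_k$. We claim that $\lambda(\sigma'_k)\geq\kappa\epsilon_k$ for some $\kappa>0$ and all large $k$. Otherwise there are $h_k\in E_1$, converging to some $h$, with $h_k(a_k)=o(\epsilon_k)$ and $h(c)=0$. Then $h\leq e$, and $h_k(\sigma_k)\geq\theta\epsilon_k$ gives $h(b)\geq\theta$. So $e-h\in E_1$ and $(e-h)(a+b)\leq1-\theta$, contrary to the choice of $\theta$.

Finally take a norm at $\sigma'_k$. By \eqref{eq:defect} and \eqref{eq:limits}, both $e_k$ and $f_k$ are within $o(\sqrt{\epsilon_k})$ of $\epsilon_kc_k$. Hence $|e_k-f_k|^2=o(\epsilon_k)$. On the other hand $\kappa\epsilon_kb_k\leq\sigma'_k$, so \eqref{eq:H} gives
\[
|e_k-f_k|^2\geq\kappa\epsilon_k\,(1-f_k(b_k))^2 .
\]
Since $f_k(b_k)\to\theta<1$, this is a contradiction.
\end{proof}

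\begin{lemma}\label{lem:direction}
Let $x,d\in V$. Suppose that among the maximizers of $x$, the value $f(d)$ is largest at a projection $p$ and nowhere else. Then for all sufficiently small $\delta>0$ the vector $x+\delta d$ is regular, and it is small if and only if $p$ is small.
\end{lemma}

\begin{proof}
Choose $b_\pm\in K$ with $S(b_+)=p-p_+(x)$ and $S(b_-)=u-p-p_-(x)$, and put $d_0=b_+-b_-$. The only effect separating $x_++\delta b_+$ from $x_-+\delta b_-$ is $p$. So $p_+(x+\delta d_0)=p$, and the hypothesis holds for $d_0$. It then holds for every $d'$ on the segment $[d_0,d]$.

A maximizer $f$ of $x+\delta d'$ satisfies $f(d')\geq p(d')$. By compactness, such maximizers tend to $p$ as $\delta\to0$, uniformly in $d'$. For small $\delta$ the segment $x+\delta[d_0,d]$ therefore consists of regular vectors, and Lemma~\ref{lem:local} applies.
\end{proof}

\begin{theorem}\label{thm:covering}\emph{(Covering law)}
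If $x$ is small and $\tau\in\Int K$, then $x-\tau$ is small. If $r$ is a projection and $q$ is an atom, then $(r\vee q)-r$ is small.
\end{theorem}

\begin{proof}
Let $x_t=x-t\tau$. Apply Lemma~\ref{lem:direction} with $d=-\tau$ and $p=p_+(x_t)$. It shows that if $x_t$ is small, then so is $x_{t+\delta}$ for small $\delta>0$. Apply it next with $d=\tau$ and $p=u-p_-(x_t)$. It shows that if $x_{t-\delta}$ is small for small $\delta>0$, then $p$ is small, and hence so is $p_+(x_t)\leq p$. Thus $x_t$ is small for all $t\geq0$.

Write $r=S(a)$ and $q=S(c)$. Choose $b$ with $S(b)=u-(r\vee q)$, and put $p=(r\vee q)-r$. The maximizers of $-a$ are the effects $f\leq u-r$. They satisfy
\[
f(c-b)\leq(u-r)(c)=p(c-b).
\]
In the case of equality, the effect $u-r-f$ vanishes at $a+c$, which gives $f\geq p$. Also $f$ vanishes at $a+b$, which gives $f\leq p$. So Lemma~\ref{lem:direction} applies to $-a$ with $d=c-b$. The regular vector $\delta c-a-\delta b$ is the limit of the vectors $\delta c-(a+\delta b+\epsilon\tau)$, which are small by the first part. By Lemma~\ref{lem:local} it is small, and therefore so is $p$.
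\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The main theorem and its proof}\label{sec:main}

We use two classical results. The first is the theorem of Birkhoff and Menger \cite{Birkhoff}: a complemented modular lattice of finite length is a product of projective geometries, in each of which every line has at least three points. The second is due to Jordan, von Neumann and Wigner \cite{JvNW}. A finite dimensional real algebra that is commutative, power associative and formally real is a Euclidean Jordan algebra. The simple ones of rank $N\geq3$ are the hermitian $N\times N$ matrices over $\R$, $\mathbb C$ or $\mathbb H$, and over $\mathbb O$ when $N=3$.

\begin{theorem}\label{thm:main}\emph{(Converse of data processing)}
For an irreducible state space $\Omega$ of rank $N\geq3$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is affinely isomorphic to the set of $N\times N$ density matrices over $\R$, $\mathbb C$ or $\mathbb H$, or over $\mathbb O$ with $N=3$.
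\item[(ii)] $\Omega$ carries a divergence satisfying \emph{(a)} and \emph{(b)}.
\item[(iii)] $\Omega$ satisfies \emph{(c)}.
\item[(iv)] $\Omega$ has property \emph{(H)}.
\end{enumerate}
If a reducible state space satisfies \emph{(c)}, then each of its irreducible summands of rank at least three is as in \emph{(i)}.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Fix $\alpha>1$. Formula \eqref{eq:sand} makes sense in any Euclidean Jordan algebra $J$, with the product $yxy$ read as the quadratic representation. We reduce (b) to complex matrices, as is done in \cite{Hthermo} for relative entropy on special algebras.

Let $J_1$ and $J_2$ be the unital subalgebras generated by $\rho,\sigma$ and by $\Phi\rho,\Phi\sigma$. By the Shirshov-Cohn theorem \cite{HOS} they are special, so they have unital embeddings $\iota_1,\iota_2$ into complex hermitian matrices. Choose the multiplicities of the simple summands so that $\iota_j$ multiplies the trace of $J$ by a constant $m_j$. Then $\iota_j/m_j$ preserves \eqref{eq:sand}. Both $\iota_j/m_j$ and its left inverse $\iota_j^*$ are positive and trace preserving, as is the orthogonal projection $P:J\to J_2$. Now (b) follows by applying the inequality of \cite{Beigi,MHR} to the positive trace preserving map $m_2^{-1}\iota_2P\Phi\iota_1^*$. The function \eqref{eq:sand} is smooth in the interior, and by (b) it dominates the classical R\'enyi divergence of every two-outcome measurement. This gives (a).

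Expanding (b) to second order shows that (ii) implies (iii), and Lemma~\ref{lem:H} shows that (iii) implies (iv). Since (H) passes to summands, both the equivalence and the last assertion follow once we prove that \emph{(iv) implies (i)}.

\step{Step 1: the projections form a projective geometry.} By Corollary~\ref{cor:proj} and Theorem~\ref{thm:covering}, the lattice of projections has finite length, is atomistic and has the covering property. So it is semimodular. The complementation $p\mapsto u-p$ reverses the order, so the dual lattice is semimodular as well. Hence the lattice is modular, and it is a product of projective geometries $[0,z_j]$.

If atoms $q,q'$ lie in different factors, they are the only atoms below $q\vee q'$. Then $(q\vee q')-q=q'$, so they are orthogonal. Consequently $W_{z_i}$ vanishes on $F_{z_j}$ for $i\neq j$. By Corollary~\ref{cor:proj}(iii), $K^*$ is the direct sum of the cones $C_{z_j}$. As $K$ is irreducible there is a single factor. Its length is $N$, because distinguishable states have orthogonal supports and conversely.

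A sum $\ell$ of two orthogonal atoms will be called a \emph{line}. Each element of $C_\ell$ has the form $rq+r'(\ell-q)$ with $q$ an atom and $r,r'\geq0$, and it is relatively interior if $r,r'>0$. So the boundary rays of $C_\ell$ are exactly the rays of the atoms on $\ell$, and all of them are extreme. There are at least three, so $\dim W_\ell\geq3$. In particular no atom is isolated on a line.

\step{Step 2: if states $c_k\to c$ have atoms as supports, then $S(c)$ is an atom and $S(c_k)\to S(c)$.} Complete $S(c_k)$ to $N$ atoms with sum $u$, and choose a state in the face of each new atom. Along a subsequence we obtain effects $f_i$ with sum $u$ and states $c^{1}=c,c^2,\dots,c^N$ with $f_i(c^i)=1$. The $N$ projections $S(c^i)\leq f_i$ are non-zero and orthogonal. So they are atoms with sum $u$, and $S(c^i)=f_i$.

\step{Step 3: the face of every atom is a ray.} Call an atom \emph{sharp} if its face is a ray. By \eqref{eq:order}, the support of an exposed point of $\Omega$ is a sharp atom. Exposed points are dense among extreme points by Straszewicz's theorem \cite{Schneider}. So by Step 2, sharp atoms are dense among atoms.

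Let $\ell=q_1+q_2$ be a line, where $q_1$ is sharp with state $c_1$. Then
\begin{align}\label{eq:restrict}
f(y)=f(c_1)\,q_1(y)\qquad\qquad(f\in W_{u-q_2},\ y\in F_\ell).
\end{align}
To see this, apply the second part of Theorem~\ref{thm:support} with $S(a)=q_2$. Both $q_2$ and $u-\ell$ vanish at $y'$, so $y'\in F_{q_1}$ and $y'=q_1(y)c_1$.

Suppose that the face of an atom $q$ contains two states $c\neq c'$. For $\kappa$ near $1$, the vector $v_\kappa=c-\kappa c'$ is not in $\pm K$. By Theorem~\ref{thm:covering} both $v_\kappa$ and $-v_\kappa$ are limits of small vectors. Step 2 then shows that $p_\pm=p_\pm(v_\kappa)$ are atoms, and that the line $\ell_\kappa=p_++p_-$ depends continuously on $\kappa$. Taking supports in $c+(v_\kappa)_-=\kappa c'+(v_\kappa)_+$ gives $q\vee p_-=q\vee p_+$. Hence $q\leq\ell_\kappa$.

Let $q_1$ be a sharp atom near $q$. Put $\kappa=q_1(c)/q_1(c')$ and $q_2=(q\vee q_1)-q_1$, and note that $q_2\neq q$. By \eqref{eq:restrict} the effect $u-(q_2\vee p_-)$ vanishes at $v_\kappa$. It vanishes at $(v_\kappa)_-$, and hence also at $(v_\kappa)_+$. So $q_2\vee p_-=\ell_\kappa$, and $q_1\leq q\vee q_2=\ell_\kappa$. By density, $q_1\leq\ell_\kappa$ holds for every atom $q_1$ near $q$, with the same formula for $\kappa$.

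Now let $q_1\neq q$ approach $q$ along any line $\ell$. Then $\ell=\ell_\kappa$ and $\kappa\to1$, so $\ell=\ell_1$. Thus only one line passes through $q$, which is impossible for $N\geq3$. Hence all atoms are sharp. We write $c_q$ for the state of the atom $q$.

\step{Step 4: every $C_m$, for $m$ a line, is a Lorentz cone.} Let $\pi\geq m$ be a sum of three orthogonal atoms. Take an atom $o\leq\pi$ not on $m$, and put $\ell=\pi-o$. An atom $q\leq m$ is orthogonal to $q_2=\pi-(o\vee q)$. By \eqref{eq:restrict}, $q$ agrees on $F_\ell$ with a multiple of $\ell-q_2=(o\vee q)\wedge\ell$, and this multiple is positive since $q\neq o$.

By Corollary~\ref{cor:proj}(iii), restriction to $F_\ell$ therefore defines a linear map $W_m\to W_\ell$. On boundary rays it is the perspectivity with center $o$, which is a bijection. So the map is onto. A non-zero vector $v$ in its kernel would lie outside $\pm C_m$. Then $m+\R v$ would meet two different boundary rays in points with equal images, which is impossible. So the map is an isomorphism of $C_m$ onto $C_\ell$.

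Every perspectivity between two lines of $\pi$ is one such map followed by the inverse of another. In any projective plane, the products of perspectivities taking a line to itself act triply transitively on its points. Hence the linear automorphisms of $C_m$ are triply transitive on its boundary rays.

We conclude with an argument in the spirit of Benz\'ecri \cite{Benzecri}. By Alexandrov's theorem \cite{Schneider}, the boundary of a base of $C_m$ has a second order Taylor expansion at some point. By transitivity it has one at every point. The quadratic term is definite where a circumscribed sphere touches, and hence everywhere.

Fix two boundary rays. Choose coordinates $(\xi,\eta,w)$ in which they are the positive $\xi$- and $\eta$-axes, with tangent hyperplanes $\eta=0$ and $\xi=0$. In the slice $\xi=1$ the boundary is $\eta=Q(w)+o(|w|^2)$ with $Q$ positive definite. An automorphism fixing both rays has the form $(\xi,\eta,w)\mapsto(r\xi,r'\eta,Aw)$. It preserves the expansion, so $Q(Aw)=rr'Q(w)$. Thus $Q(w)/(\xi\eta)$ is constant on the remaining boundary rays, and the constant is $1$. This says that $C_m$ is a Lorentz cone.

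\step{Step 5: the Jordan product.} Lorentz cones are homogeneous. So for every line we can write $W_\ell=\R\ell\oplus H$, with $H$ Euclidean, in such a way that the atoms are $q=(\ell+v)/2$ for unit vectors $v\in H$. The state $c_q$ is $1$ at $\ell$ and $0$ at $\ell-q$. This forces $q'(c_q)=(1+v\cdot v')/2$. Any two atoms lie on a line, so $q'(c_q)=q(c_{q'})$ for all atoms.

Atoms span $V^*$. Hence $\langle q,f\rangle=f(c_q)$ extends to a symmetric bilinear form on $V^*$. By Corollary~\ref{cor:proj}, after adding and subtracting a multiple of $u$, every $f\in V^*$ is of the form $\sum_ir_iq_i$ with atoms $q_i$ summing to $u$. Then $\langle f,f\rangle=\sum_ir_i^2$, so the form is an inner product.

Let $P_p$ be the orthogonal projection onto $W_p$. Following \cite{AS}, put $L_q=\frac12(\mathrm{id}+P_q-P_{u-q})$. For atoms $q,q'$ on a line $\ell$, with $k=\langle q,q'\rangle$, we have $P_qq'=kq$. By \eqref{eq:restrict}, $P_{u-q}q'=(1-k)(\ell-q)$. Hence
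\[
L_qq'=\tfrac12\big(q+q'-(1-k)\ell\big)=L_{q'}q .
\]
So $q\circ f=L_qf$ extends to a commutative bilinear product. Atoms are idempotent, and orthogonal atoms have product zero. Therefore the powers of $f=\sum_ir_iq_i$ are $\sum_ir_i^nq_i$, however they are bracketed. The algebra is power associative, its unit is $u$, and its squares form the pointed cone $K^*$. It is thus a Euclidean Jordan algebra of rank $N$ with state space $\Omega$. It is simple because $K$ is irreducible, and (i) follows.
\end{proof}

The hypothesis $N\geq3$ is necessary. Let $\Omega$ be a body of constant width that is not a ball. It is strictly convex, hence irreducible of rank two, and it is not a Jordan state space. Every channel maps the ball $\Omega-\Omega$ into itself. So the squared Euclidean distance satisfies (a) and (b). As this is a Bregman divergence, the example also shows that the rank two characterization stated in \cite{Hspin} needs an additional hypothesis. We have not determined whether (H) alone forces a ball in rank two. Property (d) is enough.

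\begin{corollary}\label{cor:renyi}\emph{(R\'enyi divergences)}
Let $0<\alpha<\infty$. A state space carrying a divergence with properties \emph{(a)}, \emph{(b)} and \emph{(d)} is the state space of a Euclidean Jordan algebra.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:H} gives (H). For a pure state $a$ let $t_a=\max\{t:ta\leq\omega\}\geq\lambda(\omega)$. Preparing $a$ and $\omega$ from a classical bit gives $D(a\|\omega)\leq-\log t_a$. For a pure state $c$ as in \eqref{eq:min} we have $D(c\|\omega)=-\log\lambda(\omega)$. So (d) implies $t_a=\lambda(\omega)$ for all pure $a$.

By Theorem~\ref{thm:main} it suffices to show that a summand $L$ of rank two has a ball as its base. We work in $L$, with a norm at the component $I$ of $\omega/\lambda(\omega)$. For every state $c$ we have $I-c\in L$, so $f(I)\geq1$ for $f\in E_1$. If $a$ is pure, some $f\in E_1$ vanishes at $I-a$. Then $f(a)=1$, so $a\perp I-a$, and $S(a)$ is identified with $a$. A pure state $a'$ in the face of the atom $u-S(a)$ has $S(a')=u-S(a)$. Hence $a'=I-a$ and $u(I)=2$.

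Now let $c$ be any boundary state, and let $f\in E_1$ vanish at $c$. Then $f$ is $1$ on the state $I-c$. So $c$ is identified with $u-f$, and $|c|^2=1$. The boundary of the base of $L$ therefore lies on a sphere.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Composition selects the complex numbers}\label{sec:complex}

A \emph{locally tomographic composite} of two copies of $\Omega$ is a state space with cone $K_2\subset V\otimes V$ and unit $u\otimes u$, such that products of states are states and products of effects are effects. For systems already known to be Jordan algebraic, local tomography is a familiar way of singling out complex matrices \cite{HO,BW}, and the dimension count below goes back to \cite{Araki}. Theorem~\ref{thm:main} lets us start from an arbitrary convex set.

\begin{theorem}\label{thm:complex}
A state space $\Omega$ is affinely isomorphic to the state space of a finite dimensional complex $C^*$-algebra if and only if some locally tomographic composite of two copies of $\Omega$ satisfies \emph{(c)}.
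\end{theorem}

\begin{proof}
For a $C^*$-algebra, take the usual tensor product and the metric of \eqref{eq:sand}. Conversely, let $L$ be an irreducible summand of $K$ that is not a ray. We must show that $L$ is a cone of positive semi-definite complex matrices.

Let $b\in L$ be pure and $a\in L$. If $0\leq x\leq a\otimes b$ in $K_2$, then $(f\otimes\mathrm{id})(x)$ is a multiple of $b$ for every effect $f$. So $x=x'\otimes b$ with $0\leq x'\leq a$. Thus $L\otimes b$ is a face of $K_2$ isomorphic to $L$, and the same holds for $a\otimes L$ with $a$ pure. These faces are irreducible, and each face of the first kind meets each face of the second kind in a non-zero vector. So they all lie in one irreducible summand $M$ of $K_2$.

This summand contains four distinguishable product states. By Theorem~\ref{thm:main} it is a cone of positive semi-definite matrices over $\R$, $\mathbb C$ or $\mathbb H$. Let $m\in\{1,2,4\}$ be the real dimension of the scalars. A face of $M$ of rank $n$ is a matrix cone over the same scalars, of dimension $d(n)=n+mn(n-1)/2$. In particular $L$ is such a cone, for some $n\geq2$.

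Let $z$ be the effect equal to $u$ on $L$ and to $0$ on the other summands. Let $F$ be the face of $K_2$ on which $(u-z)\otimes u+u\otimes(u-z)$ vanishes. Positivity of product effects gives $\Span F=\Span L\otimes\Span L$, so $F$ is a face of $M$. If $a_1,\dots,a_n$ are distinguishable pure states of $L$, then the $a_i\otimes a_j$ are distinguishable pure states of $F$. Their sum is a product of interior points of $L$, so it is relatively interior to $F$. Hence $F$ has rank $n^2$, and $d(n)^2=d(n^2)$. This reads
\[
\Big(1+\frac{m(n-1)}2\Big)^2=1+\frac{m(n^2-1)}2,
\]
which for $n\geq2$ forces $m=2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{WWY} M. M. Wilde, A. Winter and D. Yang, Commun. Math. Phys. \textbf{331}, 593 (2014).

\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013).

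\bibitem{Beigi} S. Beigi, \emph{Sandwiched R\'enyi divergence satisfies data processing inequality}, J. Math. Phys. \textbf{54}, 122202 (2013).

\bibitem{FL} R. L. Frank and E. H. Lieb, J. Math. Phys. \textbf{54}, 122201 (2013).

\bibitem{MHR} A. M\"uller-Hermes and D. Reeb, \emph{Monotonicity of the quantum relative entropy under positive maps}, Ann. Henri Poincar\'e \textbf{18}, 1777 (2017).

\bibitem{Chentsov} N. N. Chentsov, \emph{Statistical Decision Rules and Optimal Inference} (AMS, 1982).

\bibitem{Petz} D. Petz, \emph{Monotone metrics on matrix spaces}, Linear Algebra Appl. \textbf{244}, 81 (1996).

\bibitem{Hspin} P. Harremo\"es, \emph{Entropy of spin factors}, arXiv:1707.03222.

\bibitem{Hthermo} P. Harremo\"es, \emph{From thermodynamic sufficiency to information causality}, arXiv:2002.02895.

\bibitem{AS} E. M. Alfsen and F. W. Shultz, \emph{State spaces of Jordan algebras}, Acta Math. \textbf{140}, 155 (1978); \emph{Geometry of State Spaces of Operator Algebras} (Birkh\"auser, 2003).

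\bibitem{Araki} H. Araki, \emph{On a characterization of the state space of quantum mechanics}, Commun. Math. Phys. \textbf{75}, 1 (1980).

\bibitem{BMU} H. Barnum, M. P. M\"uller and C. Ududec, \emph{Higher-order interference and single-system postulates characterizing quantum theory}, arXiv:1403.4147.

\bibitem{BH} H. Barnum and J. Hilgert, \emph{Strongly symmetric spectral convex bodies are Jordan algebra state spaces}, arXiv:1904.03753.

\bibitem{BUW} H. Barnum, C. Ududec and J. van de Wetering, \emph{Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity}, arXiv:2306.00362.

\bibitem{Retro} \emph{Correlation without causation: quantum state spaces from Bayesian retrodiction}, arXiv:2612.23175.

\bibitem{Nakahira} K. Nakahira, \emph{Two operational principles single out quantum theory}, arXiv:2605.23217.

\bibitem{Birkhoff} G. Birkhoff, \emph{Lattice Theory}, 3rd ed. (AMS, 1967), Chapters II and IV.

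\bibitem{JvNW} P. Jordan, J. von Neumann and E. Wigner, Ann. of Math. \textbf{35}, 29 (1934).

\bibitem{HOS} H. Hanche-Olsen and E. St{\o}rmer, \emph{Jordan Operator Algebras} (Pitman, 1984).

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn-Minkowski Theory}, 2nd ed. (Cambridge University Press, 2014).

\bibitem{Benzecri} J.-P. Benz\'ecri, Bull. Soc. Math. France \textbf{88}, 229 (1960).

\bibitem{HO} H. Hanche-Olsen, \emph{JB-algebras with tensor products are $C^*$-algebras}, Lecture Notes in Math. \textbf{1132}, 223 (Springer, 1985).

\bibitem{BW} H. Barnum and A. Wilce, \emph{Local tomography and the Jordan structure of quantum theory}, arXiv:1202.4513.

\end{thebibliography}

\end{document}
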